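# Hierarchical Representations of Directed Networks: Mean Distortion and the Triangle Removal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite network, possibly asymmetric, has an exact hierarchical representation when its weights satisfy the strong triangle inequality. Suppose that the weights lie in $[0,1]$ and that the inequality fails by at most $\delta$ on average. We prove that the best size-independent bound on the mean distortion of a hierarchical representation is $\rho(\delta)^{1+o(1)}$ as $\delta\to0$, where $\rho$ is the optimal rate in the triangle removal lemma. For symmetric data the known bound is of order $\sqrt\delta$, whereas $\rho$ decays more slowly than every power of $\delta$. The upper bound is a direct reduction to triangle removal, based on the monotonicity of minimum cuts. The reduction also gives the rate $\rho(\delta)^{1+o(1)}$ for making a directed graph transitive, and it bounds the removal rate of every cycle in terms of that of the triangle.

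## I. Introduction

Hierarchical clustering replaces a table of dissimilarities by one that satisfies the strong triangle inequality. For symmetric data the result is a dendrogram or a treegram. For directed data it is a nested family of transitive relations, which records both the clusters and the direction of influence between them [1], [2]. One would like to know how faithful such a summary can be, and whether triples of nodes suffice to tell.

Smith, Chowdhury and Mémoli [1] measure the worst violation on a triple by the *ultranetwork constant* $\operatorname{ult}(X)$. Extending an argument of Gromov [3], they obtain the asymptotically tight distortion bound $\log_2(2n)\operatorname{ult}(X)$ for networks on $n$ nodes. This bound grows with the size of the data, and one corrupted entry can make it vacuous.

For bounded symmetric data, averaging removes both difficulties. Chatterjee and Sloman [4] proved that a small mean violation forces a small mean distortion, whatever the size of the space. They used Szemerédi's regularity lemma, compared their theorem with the triangle removal lemma, and asked for the true rate. Yim and Gilbert [5] gave a linear bound that depends on $n$. Yim [6] recently proved a square-root bound that does not. The symmetric problem is thus much easier than triangle removal.

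We show that for directed networks the comparison with triangle removal is quantitatively correct. Let $D(\delta)$ be the best bound on the mean distortion that holds for all finite networks with weights in $[0,1]$ and mean violation at most $\delta$. Let $\rho(\delta)$ be the largest density of edges that one may have to delete to destroy all triangles in a tripartite graph of triangle density at most $\delta$. Our main result, Theorem 8, is that for an absolute constant $K$,

$$\tfrac19\,\rho(\delta)\;\le\; D(\delta)\;\le\;\rho(\delta)\exp\Big(K\sqrt{\log(2/\rho(\delta))}\Big).$$

The order of $\rho$ itself is a long-standing problem, which we do not resolve. The theorem transfers every upper or lower bound on either function to the other.

The new part is the upper bound. The lower bound uses a tripartite encoding like the one Alon and Fox [7] used for comparability graphs. The qualitative statement $D(\delta)\to0$ can be derived from general induced removal lemmas for directed structures [8]. Those lemmas do not compare the rate with $\rho$. Even for undirected graphs, the general bound of Conlon and Fox [9] for error $\varepsilon$ is a tower of height polynomial in $1/\varepsilon$. Our reduction, combined with Fox's bound for triangles [10], gives height $O(\log(1/\varepsilon))$.

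Two obstacles must be overcome. First, repairing the violated triples creates new ones, so chains of every length have to be controlled at once. Second, the repairs made at different resolutions have to be nested. We handle both with one fact: rounding a set to a nearest closed set can be done in a way that preserves inclusion.

Section II gives the definitions, Section III describes the construction, and Section IV states the distortion bounds. The proofs are in the Appendix.

## II. Networks and Removal Rates

All probability spaces are finite and have full support. The letters $K$ and $c_0$ denote positive absolute constants whose values may change.

A *network* is a probability space $(X,\mu)$ with a function $\omega:X\times X\to[0,1]$. We assume no symmetry, no triangle inequality and nothing about the diagonal. An *ultranetwork* on $X$ is a function $u:X\times X\to[0,1]$ such that

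$$u(x,z)\le\max\big(u(x,y),u(y,z)\big)\quad\text{for all }x,y,z\in X.$$

Equivalently, each relation $\{u\le\lambda\}$ is transitive. For independent $x,y,z$ with law $\mu$, define the *mean ultranetwork constant* and the *mean distortion* by

$$\operatorname{ult}_1(X):=\mathbb E\big(\omega(x,z)-\max(\omega(x,y),\omega(y,z))\big)_+,$$

$$\operatorname{dis}_1(X):=\min_u\ \mathbb E\,|\omega(x,y)-u(x,y)|,$$

where $u$ ranges over ultranetworks. If $\omega$ vanishes on the diagonal, then $u$ may be reset to zero there at no cost. The function we study is

$$D(\delta):=\sup\{\operatorname{dis}_1(X):\operatorname{ult}_1(X)\le\delta\},\qquad\delta>0.$$

For a relation $E\subseteq X\times X$, write $|E|:=(\mu\otimes\mu)(E)$. Its rows and columns are $E(x,\cdot):=\{y:(x,y)\in E\}$ and $E(\cdot,y):=\{x:(x,y)\in E\}$. Let $\operatorname{int}(E)$ be the probability that $(x,y,z)$ is *intransitive*, meaning that $(x,y),(y,z)\in E$ and $(x,z)\notin E$. The analogue of $D$ at one resolution is

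$$T(\delta):=\sup_{(X,\mu,E):\ \operatorname{int}(E)\le\delta}\ \ \min_{Q\text{ transitive}}|E\triangle Q|.$$

A *tripartite graph* $G$ has three probability spaces $A,B,C$ as its parts. The weight of an edge is the product of the masses of its ends. Let $\operatorname{tri}(G)$ be the probability that a random point of $A\times B\times C$ is a triangle. Let $\operatorname{cov}(G)$ be the least total weight of a *cover*, that is, a set of edges meeting every triangle. The *triangle removal rate* is

$$\rho(\delta):=\sup\{\operatorname{cov}(G):\operatorname{tri}(G)\le\delta\}\in(0,1].$$

We use the following known bounds, in which $\log^*$ is the iterated logarithm.

**Theorem 1** (Ruzsa–Szemerédi [11], Fox [10])**.** *For $0<\delta\le1/2$,*

$$\exp\big(-K\sqrt{\log(1/\delta)}\big)\le\rho(\delta)\le K\,2^{-c_0\log^*(1/\delta)}.$$

These bounds are usually stated for unweighted graphs. For the weighted upper bound, approximate the masses by rationals and replace each vertex by a proportional number of copies. A cover of this blow-up yields a cover of $G$ with the same expected weight, by choosing one random copy of each vertex.

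A standard product construction allows us to compare $\rho$ at different arguments.

**Proposition 2.** *For all $\delta_1,\delta_2>0$, we have $\rho(\delta_1)\rho(\delta_2)\le9\rho(\delta_1\delta_2)$.*

## III. From Triangle Covers to Hierarchies

### A. Rounding to closed sets

Let $P$ be a relation on a finite set $\Omega$ that carries a measure $\nu$. A set $W\subseteq\Omega$ is *$P$-closed* if $x\in W$ and $(x,y)\in P$ imply $y\in W$. Put

$$d_P(U):=\min\{\nu(U\triangle W):W\text{ is $P$-closed}\}.$$

The first part of the next statement is an instance of Topkis's theorem on monotone minimizers [12].

**Proposition 3.** *Among the $P$-closed sets attaining $d_P(U)$ there is a smallest one, denoted $\mathcal R_P(U)$. For all $U,V\subseteq\Omega$:*

*(i) if $U\subseteq V$, then $\mathcal R_P(U)\subseteq\mathcal R_P(V)$;*

*(ii) $\nu(\mathcal R_P(U)\triangle V)\le d_P(V)+2\nu(U\triangle V)$.*

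### B. One resolution

In a nearly transitive relation, the set of predecessors nearly increases along most edges. We must keep the small errors from accumulating along a chain. The following variant of directed ball growing [13] does this with no dependence on $|X|$.

**Proposition 4.** *Let $q:X\times X\to[0,\infty)$ vanish on the diagonal and satisfy $q(x,z)\le q(x,y)+q(y,z)$. Let $r>0$ and let $L\ge1$ be an integer. There is a relation $Z$ with $|Z|\le2/L$ such that $q(x_0,x_n)\le4L^2r$ for every chain $x_0,\dots,x_n$ whose steps lie in $\{q\le r\}\setminus Z$.*

After this pruning, a single triangle cover controls all chains.

**Theorem 5.** *Let $E$ be a relation on $X$ with $\operatorname{int}(E)\le\delta$, where $\delta>0$, and let $L\ge1$ be an integer. There are a tripartite graph $G$ and a transitive relation $Q$ on $X$ such that*

$$\operatorname{tri}(G)\le8L^4\delta,\qquad|E\triangle Q|\le2\operatorname{cov}(G)+4/L.$$

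*The parts $A$ and $C$ of $G$ are copies of $X$, and $ac$ is an edge exactly when $(a,c)\notin E$. In particular,*

$$T(\delta)\le2\rho(8L^4\delta)+4/L.$$

### C. All resolutions

Repairing each threshold relation of a network separately gives transitive relations that need not be nested. Intersecting $m$ of them restores nesting, but can multiply the error by $m$. To avoid this loss we need a substitute for the union of two transitive relations. For relations $P,F$ on $X$, define

$$\partial_P(F):=\sum_{x\in X}\mu(x)\Big[d_P\big(F(x,\cdot)\big)+d_P\big(X\setminus F(\cdot,x)\big)\Big].$$

Note that $\partial_\emptyset=0$, and that $\partial_{P'}\le\partial_P$ whenever $P'\subseteq P$.

**Proposition 6.** *Let $P$ and $Q$ be transitive relations on $X$. There is a relation $Q'$ such that $P\cup Q'$ is transitive and, for every relation $F$,*

$$|Q'\triangle F|\le4|Q\triangle F|+2\partial_P(F),\qquad\partial_{P\cup Q'}(F)\le\partial_P(F)+2\partial_Q(F).$$

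The coefficient of $\partial_P$ in the second inequality is one, so errors add when the operation is repeated. Inserting the resolutions in dyadic order gives the following.

**Theorem 7.** *For $\delta>0$ and $m=2^J$, where $J\ge1$ is an integer,*

$$D(\delta)\le2/m+36J^2\,T(m\delta).$$

## IV. Distortion Bounds

**Theorem 8.** *Let $\delta>0$. Every network with weights in $[0,1]$ and $\operatorname{ult}_1(X)\le\delta$ satisfies*

$$\operatorname{dis}_1(X)\le\rho(\delta)\exp\Big(K\sqrt{\log(2/\rho(\delta))}\Big),$$

*and $T(\delta)$ obeys the same bound. Conversely, $D(\delta)$ and $T(\delta)$ are at least $\rho(\delta)/9$. Hence both equal $\rho(\delta)^{1+o(1)}$ as $\delta\to0$.*

Substituting Theorem 1 gives explicit estimates.

**Corollary 9.** *For $0<\delta\le1/2$, both $D(\delta)$ and $T(\delta)$ lie between $\exp(-K\sqrt{\log(1/\delta)})$ and $K2^{-c_0\log^*(1/\delta)}$.*

The minimum chain cost used in [1] cannot give such a bound on its own. Split $n$ equally likely nodes into two equal classes, with weight $0$ inside the classes and $1$ across, and then give one ordered cross pair the weight $0$. The mean ultranetwork constant is $O(n^{-2})$, while the mean error of the minimum chain cost tends to $1/4$.

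Since transitivity constrains chains of every length, the reduction also applies to longer cycles.

**Corollary 10.** *Let $k\ge3$ and $0<\gamma\le1$. Consider a graph on probability spaces $V_1,\dots,V_k$, with edges between cyclically consecutive parts, weighted as above. Suppose that a random point of $V_1\times\dots\times V_k$ spans a cycle with probability at most $\gamma^{k-2}$. Then all such cycles can be destroyed by deleting edges of total weight at most $k^2T(\gamma)=k^2\rho(\gamma)^{1+o(1)}$. The $o(1)$ is as $\gamma\to0$ and does not depend on $k$.*

The slow rate in Theorem 8 occurs only for data of unbounded dimension. Theorem 5 keeps the given relation, complemented, as one side of $G$, and this leads to a polynomial rate in bounded dimension.

**Theorem 11.** *Let $d\ge1$, and let $X$ be a network with weights in $[0,1]$. Suppose that for each fixed $\lambda$ the sets $\{y:\omega(x,y)\le\lambda\}$, $x\in X$, form a family of VC-dimension at most $d$. Then*

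$$\operatorname{dis}_1(X)\le112\operatorname{ult}_1(X)^{1/(4d+15)}.$$

For example, suppose that $\omega$ is an increasing function of the entries of a matrix of rank $k$. These sets are then cut out by half-spaces of $\mathbb R^k$, so one can take $d=k+1$.

## V. Discussion

For bounded directed data, the mean violation on triples certifies the existence of a good hierarchy, independently of the number of nodes. Up to a factor $\rho^{o(1)}$, the strength of this certificate is that of the triangle removal lemma.

The construction uses no regularity partition. Each rounding $\mathcal R_P$ is a minimum cut computation [14]. A cover of weight at most $3\operatorname{cov}(G)$ can be found greedily, as in the proof of Proposition 2. The bounds of Theorems 5 and 7 are therefore attained, up to a factor of three, in time polynomial in the input size, $L$ and $m$.

We do not know whether $D(\delta)=O(\rho(\delta))$. We also do not know whether Corollary 10 has an analogue for $K_4$. Rounding preserves inclusions between two sets, which suits vertices of degree two, but it need not respect intersections of three sets.

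## VI. Appendix

**Proof of Proposition 2.** A *packing* of $G$ assigns nonnegative values to the triangles so that the total value through each edge is at most its weight. Its size, the sum of all values, is at most $\operatorname{cov}(G)$. In a maximal packing the saturated edges form a cover, whose weight is at most three times the size. So some packing has size at least $\operatorname{cov}(G)/3$.

Given $G_1$ and $G_2$, form a graph with parts $A_1\times A_2$, $B_1\times B_2$ and $C_1\times C_2$. Join two vertices when they are adjacent in both coordinates. Its triangles are the pairs of triangles, so its triangle density is $\operatorname{tri}(G_1)\operatorname{tri}(G_2)$. The product of two packings is a packing. Every cover of the product therefore has weight at least $\operatorname{cov}(G_1)\operatorname{cov}(G_2)/9$. Taking suprema finishes the proof. □

**Proof of Proposition 3.** Unions and intersections of closed sets are closed. If $U\subseteq V$, then for all $W,W'$,

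$$\nu\big(U\triangle(W\cap W')\big)+\nu\big(V\triangle(W\cup W')\big)\le\nu(U\triangle W)+\nu(V\triangle W').$$

Indeed, points outside $W\setminus W'$ contribute equally to the two sides. On $W\setminus W'$ the integrands are $1+\mathbf 1_U-\mathbf 1_V$ on the left and $1-\mathbf 1_U+\mathbf 1_V$ on the right.

Hence, if $W$ attains $d_P(U)$ and $W'$ attains $d_P(V)$, then $W\cap W'$ attains $d_P(U)$. The case $U=V$ shows that a smallest minimizer exists. The general case gives $\mathcal R_P(U)\subseteq\mathcal R_P(U)\cap\mathcal R_P(V)$, which is (i). For (ii), two uses of the triangle inequality give

$$\nu(\mathcal R_P(U)\triangle V)\le d_P(U)+\nu(U\triangle V)\le d_P(V)+2\nu(U\triangle V).\qquad\square$$

**Proof of Proposition 4.** Call a pair *short* if it lies in $\{q\le r\}$. We refine an ordered partition of $X$, starting from a single part. Suppose that a part $Y$ contains $x,y$ with $q(x,y)>2Lr$. Set

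$$O_i:=\{z\in Y:q(x,z)\le ir\},\qquad I_i:=\{z\in Y:q(z,y)\le ir\}.$$

Then $x\in O_0$, $y\in I_0$ and $O_L\cap I_L=\emptyset$.

If $\mu(O_L)\le\mu(Y)/2$, choose $0\le i<L$ with

$$\mu(O_{i+1}\setminus O_i)\le\frac{\mu(Y)}{2L}\le\frac{\mu(Y\setminus O_i)}L.$$

Replace $Y$ by $Y':=Y\setminus O_i$ followed by $Y'':=O_i$. Every short pair from $Y''$ to $Y'$ ends in $O_{i+1}\setminus O_i$. These pairs have measure at most $\mu(Y')\mu(Y'')/L$.

Otherwise $\mu(I_L)\le\mu(Y)/2$. Choose $i$ in the same way for the sets $I_i$, and take $Y':=I_i$ and $Y'':=Y\setminus I_i$. Every short pair from $Y''$ to $Y'$ starts in $I_{i+1}\setminus I_i$, so the same estimate holds.

Both new parts are nonempty, so the process stops. At that point $q\le2Lr$ within each part. A pair of nodes is separated only once. Hence the short pairs that go backward in the final order have measure at most $1/L$. Put them in $Z$.

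Now lay out the parts in order as half-open subintervals of $[0,1)$, with lengths equal to their masses. *Mark* the parts whose intervals contain a multiple of $1/L$. There are at most $L$ marked parts. The others form at most $L$ maximal consecutive *runs*, each of mass at most $1/L$. Add to $Z$ all pairs with both ends in the same run. This gives $|Z|\le2/L$.

A chain of short steps outside $Z$ passes through the marked parts and the runs in order, and takes no step inside a run. Its first and last nodes in a marked part are at $q$-distance at most $2Lr$. It has fewer than $2L$ other steps. Thus $q(x_0,x_n)\le2L^2r+2Lr\le4L^2r$. □

**Proof of Theorem 5.** Write $N:=(X\times X)\setminus E$, and set

$$r:=L\delta,\qquad\sigma:=4L^2r,\qquad\gamma:=2L\sigma=8L^4\delta.$$

*Pruning.* Define

$$q(x,y):=\mu\big(E(\cdot,x)\setminus E(\cdot,y)\big).$$

This function satisfies the hypotheses of Proposition 4, and its integral over $E$ is $\operatorname{int}(E)$. The pairs of $E$ with $q>r$ therefore have measure at most $1/L$. Remove them from $E$, together with the relation $Z$ of Proposition 4. We obtain $E'\subseteq E$ with $|E\setminus E'|\le3/L$ and

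$$q(x,y)\le\sigma\quad\text{if $x=y$ or an $E'$-chain leads from $x$ to $y$.}\tag{1}$$

*The graph.* Let $A$ and $C$ be disjoint copies of $X$. For $x\in X$ and $i\in\{1,2\}$, put

$$C_x^i:=\{c\in C:q(x,c)\le i\sigma\},\qquad A_x^i:=\{a\in A:\mu(N(a,\cdot)\cap C_x^i)\le\gamma\}.$$

Let $B:=X\times\{1,2\}$, and give $(x,i)$ the mass $\mu(x)/2$. Form $G$ by joining $(x,i)$ to every vertex of $A_x^i\sqcup C_x^i$, and by joining $a$ to $c$ when $(a,c)\in N$. The definition of $A_x^i$ gives $\operatorname{tri}(G)\le\gamma$.

These neighborhoods have two properties. First,

$$\sum_{a\in E(\cdot,x)}\mu(a)\,\mu\big(N(a,\cdot)\cap C_x^2\big)=\sum_{c\in C_x^2}\mu(c)\,q(x,c)\le2\sigma,$$

so Markov's inequality yields

$$\mu\big(E(\cdot,x)\setminus A_x^2\big)\le2\sigma/\gamma=1/L.\tag{2}$$

Second, if $q(x,y)\le\sigma$, then $C_y^1\subseteq C_x^2$, and consequently $A_x^2\subseteq A_y^1$. In terms of the sets $W_x^i:=A_x^i\sqcup(C\setminus C_x^i)$, this says

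$$q(x,y)\le\sigma\ \Longrightarrow\ W_x^2\subseteq W_y^1.\tag{3}$$

*Rounding.* Delete an optimal cover from $G$, and let $N'\subseteq N$ consist of the surviving edges between $A$ and $C$. Regard $N'$ as a relation on $\Omega:=A\sqcup C$, directed from $A$ to $C$. Let $\nu$ be the measure that equals $\mu$ on each copy, and put

$$\widehat W_x^i:=\mathcal R_{N'}(W_x^i).$$

Let $A'\subseteq A_x^i$ and $C'\subseteq C_x^i$ be the surviving neighbors of $(x,i)$. No triangle survives, so $A'\sqcup(C\setminus C')$ is $N'$-closed. Thus $\nu(W_x^i\triangle\widehat W_x^i)$ is at most the mass of the neighbors that $(x,i)$ has lost. Summing over $B$ gives

$$\sum_{i=1}^2\sum_{x\in X}\mu(x)\,\nu\big(W_x^i\triangle\widehat W_x^i\big)\le2\big(\operatorname{cov}(G)-|N\setminus N'|\big).\tag{4}$$

*The transitive relation.* Write $x_A$ and $x_C$ for the two copies of a node $x$. Define

$$E'':=\{(x,y)\in E':x_A\in\widehat W_y^2\ \text{ and }\ y_C\notin\widehat W_x^1\},$$

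and let $Q$ be the transitive closure of $E''$.

We claim that $Q\cap N'=\emptyset$. Let $x_0,\dots,x_n$ be an $E''$-chain. If $n=1$, then $(x_0,x_n)\in E$, so this pair is not in $N'$. If $n\ge2$, then $q(x_1,x_{n-1})\le\sigma$ by (1). By (3) and Proposition 3(i),

$$(x_0)_A\in\widehat W_{x_1}^2\subseteq\widehat W_{x_{n-1}}^1,\qquad(x_n)_C\notin\widehat W_{x_{n-1}}^1.$$

The set $\widehat W_{x_{n-1}}^1$ is $N'$-closed, so $(x_0,x_n)\notin N'$. This proves the claim, and hence $|Q\setminus E|\le|N\setminus N'|$.

Finally, consider $(x,y)\in E'\setminus E''$. We have $y_C\in C_x^1$, because $q(x,y)\le\sigma$. So at least one of the following holds:

$$x\in E(\cdot,y)\setminus A_y^2,\qquad x_A\in W_y^2\setminus\widehat W_y^2,\qquad y_C\in\widehat W_x^1\setminus W_x^1.$$

By (2) and (4), $|E'\setminus E''|\le1/L+2(\operatorname{cov}(G)-|N\setminus N'|)$. Adding the estimates for $Q\setminus E$, $E\setminus E'$ and $E'\setminus E''$ gives $|E\triangle Q|\le2\operatorname{cov}(G)+4/L$. □

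**Proof of Proposition 6.** Write $\mathcal R:=\mathcal R_P$. We round the columns of $Q$ and then the rows, in the spirit of coordinatewise sorting in monotonicity testing [15]. Define $Q^\circ$ and $Q'$ by

$$X\setminus Q^\circ(\cdot,y):=\mathcal R\big(X\setminus Q(\cdot,y)\big),\qquad Q'(x,\cdot):=\mathcal R\big(Q^\circ(x,\cdot)\big).$$

We use Proposition 3(i) repeatedly. The main observation is

$$U\text{ is $Q$-closed}\ \Longrightarrow\ \mathcal R(U)\text{ is $(P\cup Q')$-closed.}\tag{5}$$

To prove it, let $y\notin U$. Then $U\subseteq X\setminus Q(\cdot,y)$, so $\mathcal R(U)\subseteq X\setminus Q^\circ(\cdot,y)$. Thus every $x\in\mathcal R(U)$ has $Q^\circ(x,\cdot)\subseteq U$, and hence $Q'(x,\cdot)\subseteq\mathcal R(U)$. Since $\mathcal R(U)$ is also $P$-closed, (5) holds.

*Transitivity.* If $(y,z)\in Q$, then $Q(\cdot,y)\subseteq Q(\cdot,z)$, and so $Q^\circ(\cdot,y)\subseteq Q^\circ(\cdot,z)$. Each row of $Q^\circ$ is therefore $Q$-closed. By (5), each row of $Q'$ is $(P\cup Q')$-closed. This handles all two-step chains whose first step is in $Q'$.

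Now let $(x,y)\in P$. The complements of the columns of $Q^\circ$ are $P$-closed, so $Q^\circ(y,\cdot)\subseteq Q^\circ(x,\cdot)$. Hence $Q'(y,\cdot)\subseteq Q'(x,\cdot)$. Together with the transitivity of $P$, this handles the chains whose first step is in $P$.

*The estimates.* Write $\partial_P(F)=\partial^{\rm row}+\partial^{\rm col}$ for the two sums in its definition. Proposition 3(ii), applied to the complements of the columns and then to the rows, gives

$$|Q^\circ\triangle F|\le\partial^{\rm col}+2|Q\triangle F|,\qquad|Q'\triangle F|\le\partial^{\rm row}+2|Q^\circ\triangle F|.$$

These imply the first estimate. For the second, take any $V\subseteq X$ and a $Q$-closed set $U$ attaining $d_Q(V)$. By (5) and Proposition 3(ii),

$$d_{P\cup Q'}(V)\le\mu(\mathcal R(U)\triangle V)\le d_P(V)+2d_Q(V).$$

Average this over the rows of $F$ and the complements of its columns. □

**Proof of Theorem 7.** Let $\operatorname{ult}_1(X)\le\delta$.

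*Choosing thresholds.* For $\theta\in[0,1)$, set $E_0:=\emptyset$, $E_m:=X\times X$, and

$$E_s:=\{\omega\le(s-\theta)/m\},\qquad0<s<m.$$

Call a triple *bad* if it is intransitive for some $E_s$. For uniformly random $\theta$, a given triple is bad with probability at most $m$ times its violation of the strong triangle inequality. Fix $\theta$ for which the bad triples have measure at most $m\delta$.

The function $\frac1m\min\{s:(x,y)\in E_s\}$ is within $2/m$ of $\omega$. If $\emptyset=P_0\subseteq\dots\subseteq P_m=X\times X$ are transitive, then $\frac1m\min\{s:(x,y)\in P_s\}$ is an ultranetwork. Comparing the two functions gives

$$\operatorname{dis}_1(X)\le\frac2m+\frac1m\sum_{s=1}^{m-1}|P_s\triangle E_s|.\tag{6}$$

Up to this point $m$ may be any positive integer.

*Repairing each resolution.* For $0<t<m$, let $h_t$ be the largest power of two dividing $t$. Put $t^\pm:=t\pm h_t$ and $I_t:=\{t,\dots,t^+-1\}$. Counting the integers with each value of $h_s$ gives

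$$\sum_{s=1}^{m-1}h_s=\frac{Jm}2,\qquad\sum_{s\in I_t}h_s=h_t\Big(1+\frac{\log_2h_t}2\Big)\le Jh_t.\tag{7}$$

Set $\beta:=9T(m\delta)$. We claim that for each $t$ there is a transitive relation $Q_t$ with

$$|Q_t\triangle E_t|\le\beta,\qquad\sum_{s\in I_t}h_s\,\partial_{Q_t}(E_s)\le Jh_t\beta.\tag{8}$$

Let $p$ be the probability measure on $I_t$ proportional to $h_s$. Adjoin to $X$ two copies of $(X\times I_t,\mu\otimes p)$, called the *sources* and the *sinks*. Rescale so that each of the three pieces has mass $1/3$. Define a relation $E^*$ consisting of:

- the pairs of $E_t$;
- the pairs from a source $(x,s)$ to $y\in X$, for $(x,y)\in E_s$;
- the pairs from $x\in X$ to a sink $(y,s)$, for $(x,y)\in E_s$;
- all pairs from a source to a sink.

An intransitive triple of $E^*$ has its middle node, and at least one of its ends, in $X$. Since $E_t\subseteq E_s$ for $s\in I_t$, it projects to a bad triple of $X$. Hence $\operatorname{int}(E^*)\le m\delta$, and some transitive $Q^*$ satisfies $|Q^*\triangle E^*|\le T(m\delta)$.

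Let $Q_t$ be the restriction of $Q^*$ to $X$. The $Q^*$-successors in $X$ of a source form a $Q_t$-closed set. So does the complement in $X$ of the $Q^*$-predecessors of a sink. Therefore

$$|Q_t\triangle E_t|+\sum_{s\in I_t}p(s)\,\partial_{Q_t}(E_s)\le9|Q^*\triangle E^*|\le\beta.$$

Together with (7), this proves (8).

*Nesting.* Start from $P_0=\emptyset$ and $P_m=X\times X$, and treat the indices $t$ in decreasing order of $h_t$. When $t$ is reached, its nearest treated neighbors are $t^-$ and $t^+$. Apply Proposition 6 to $P_{t^-}$ and $Q_t$ to obtain $Q_t'$, and set

$$P_t:=(P_{t^-}\cup Q_t')\cap P_{t^+}.$$

By induction, $P_t$ is transitive and $P_{t^-}\subseteq P_t\subseteq P_{t^+}$. Moreover,

$$\partial_{P_t}\le\partial_{P_{t^-}}+2\partial_{Q_t}.$$

The sequence $s,s^-,(s^-)^-,\dots,0$ clears the binary digits of $s$ from the right. Each of its nonzero terms $t$ satisfies $s\in I_t$. Iterating the last inequality along this sequence, and using the first estimate of Proposition 6, we obtain

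$$e_s:=|Q_s'\triangle E_s|\le4\beta+4\sum_{t:\,s\in I_t}\partial_{Q_t}(E_s).$$

By (7) and (8),

$$\sum_sh_se_s\le4\beta(1+J)\frac{Jm}2\le4J^2m\beta.\tag{9}$$

It remains to pass from $Q_s'$ to $P_s$. Since the relations $E_s$ are nested,

$$P_s\setminus E_s\subseteq(Q_s'\setminus E_s)\cup(P_{s^-}\setminus E_{s^-}),$$

$$E_s\setminus P_s\subseteq(E_s\setminus Q_s')\cup(E_{s^+}\setminus P_{s^+}).$$

Iterate these inclusions until they reach $0$ and $m$, where there is no error. The set $Q_t'\setminus E_t$ appears only when $t\le s<t+h_t$. The set $E_t\setminus Q_t'$ appears only when $t-h_t<s\le t$. Hence $\sum_s|P_s\triangle E_s|\le\sum_th_te_t$, and the theorem follows from (6) and (9). □

**Proof of Theorem 8.** Put $\varepsilon:=\rho(\delta)$. Choose $m=2^J$ with $2/\varepsilon\le m<4/\varepsilon$, and let $M:=8m^5$. Proposition 2 and the lower bound of Theorem 1 give

$$\rho(M\delta)\le\frac{9\rho(\delta)}{\rho(1/M)}\le9\varepsilon\exp\big(K\sqrt{\log M}\big).$$

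Theorem 5 with $L=m$ gives

$$T(\delta)\le T(m\delta)\le2\rho(M\delta)+2\varepsilon,$$

and Theorem 7 gives $D(\delta)\le\varepsilon+36J^2T(m\delta)$. Both $J$ and $\log M$ are $O(\log(2/\varepsilon))$. The two upper bounds follow after enlarging $K$.

*The example for tightness.* Let $G$ be a tripartite graph with $\operatorname{tri}(G)\le\delta$. Set $X:=A\sqcup B\sqcup C$, with each part rescaled to mass $1/3$. Let $E$ consist of the diagonal, the edges of $G$ directed from $A$ to $B$ and from $B$ to $C$, and the *non-edges* of $G$ directed from $A$ to $C$. Let $\omega$ equal $0$ on $E$ and $1$ elsewhere. The intransitive triples of $E$ are exactly the triangles $(a,b,c)$ of $G$, so

$$\operatorname{ult}_1(X)=\operatorname{int}(E)=\operatorname{tri}(G)/27\le\delta.$$

*The lower bound.* A transitive relation $Q$ must differ from $E$ on one of the three pairs of each triangle. Hence $|E\triangle Q|\ge\operatorname{cov}(G)/9$. For any ultranetwork $u$, it follows that

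$$\mathbb E|\omega-u|=\int_0^1\big|E\triangle\{u\le\lambda\}\big|\,d\lambda\ge\operatorname{cov}(G)/9.$$

Taking the supremum over $G$ proves both lower bounds. The asymptotic statement follows because $\rho(\delta)\to0$ as $\delta\to0$. □

**Proof of Corollary 10.** Let $X:=V_1\sqcup\dots\sqcup V_k$, with each part rescaled to mass $1/k$. For $x\in V_i$ and $z\in V_j$ with $i<j$, let $p(x,z)$ be the probability that independent points of $V_{i+1},\dots,V_{j-1}$ complete a path from $x$ to $z$. For $j=i+1$ this is the indicator of an edge.

Define a relation $E$, consisting only of such forward pairs, as follows. If $(i,j)\ne(1,k)$, include $(x,z)$ when $p(x,z)\ge\gamma^{j-i-1}$. If $(i,j)=(1,k)$, include it when $xz$ is not an edge.

Fix $i<h<j$. Let $\alpha(x,z)$ be the probability that a random $y\in V_h$ satisfies $(x,y),(y,z)\in E$. Then

$$p(x,z)=\mathbb E_y\,p(x,y)p(y,z)\ge\alpha(x,z)\,\gamma^{j-i-2}.$$

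If $(i,j)\ne(1,k)$, this gives $\alpha(x,z)<\gamma$ whenever $(x,z)\notin E$. If $(i,j)=(1,k)$, the integral of $p$ over the pairs outside $E$ is the cycle probability. The integral of $\alpha$ over those pairs is then at most $\gamma^{k-2}/\gamma^{k-3}=\gamma$. Hence $\operatorname{int}(E)\le\gamma$.

Choose a transitive $Q$ with $|E\triangle Q|\le T(\gamma)$. Each cycle $x_1,\dots,x_k$ is an $E$-chain with $(x_1,x_k)\notin E$, so one of its edges lies in $E\triangle Q$. These edges have total weight at most $k^2T(\gamma)$, and Theorem 8 completes the proof. □

**Proof of Theorem 11.** We first bound the cover of a tripartite graph $G$ in which the neighborhoods in $C$ of the vertices of $A$ have VC-dimension at most $d$. The argument is a simple case of regularity in bounded VC-dimension [16].

Haussler's theorem [17] says that, under any probability measure and for $0<\eta\le1$, such a family has at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$ members whose pairwise symmetric differences have mass greater than $\eta$. So for $0<\kappa\le1$ we can partition $A$ into $M\le(30/\kappa^2)^d$ classes $A_i$, within which any two neighborhoods differ by mass at most $2\kappa^2$.

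Let $p_i(c)$ be the fraction of $A_i$, by mass, that is adjacent to $c$. Comparing two independent vertices of $A_i$ gives $\mathbb E_c\,p_i(c)(1-p_i(c))\le\kappa^2$. Delete the following edges, with every condition evaluated in the original graph:

- The edges $ac$ with $a\in A_i$ and $p_i(c)<1-\kappa$. Their weight is at most $\kappa$.
- The edges $ab$ with $a\in A_i$, when $A_i$ has mass less than $\kappa/M$ or $b$ is adjacent to less than a $2\kappa$ fraction of $A_i$. Their weight is at most $3\kappa$.
- The edges $bc$ whose common neighbors in $A$ have mass at least $\kappa^2/M$. Their weight is at most $\operatorname{tri}(G)M/\kappa^2$.

If $ab$ and $ac$ survive, then $b$ and $c$ share at least a $\kappa$ fraction of a class of mass at least $\kappa/M$. So $bc$ does not survive, and

$$\operatorname{cov}(G)\le4\kappa+\kappa^{-2}(30/\kappa^2)^d\operatorname{tri}(G).\tag{10}$$

Now take any $\delta\in(0,1]$ with $\operatorname{ult}_1(X)\le\delta$, and let $m:=\lfloor\delta^{-1/(4d+15)}\rfloor$. It suffices to prove $\operatorname{dis}_1(X)\le56/m$, so we may assume $m\ge3$. Choose the relations $E_s$ as in the proof of Theorem 7, and apply Theorem 5 to each with $L=m^2$. The resulting graphs satisfy

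$$\operatorname{tri}(G)\le8m^9\delta\le8m^{-4d-6}.$$

Taking complements preserves VC-dimension, so (10) applies. With $\kappa=6/m^2$ it gives $\operatorname{cov}(G)\le25/m^2$. We obtain transitive relations $Q_s$ with $|Q_s\triangle E_s|\le54/m^2$.

For $0<s<m$, the relations $P_s:=\bigcap_{s\le t<m}Q_t$ are transitive and nested. They satisfy $P_s\triangle E_s\subseteq\bigcup_t(Q_t\triangle E_t)$, so $|P_s\triangle E_s|\le54/m$. Now (6) gives $\operatorname{dis}_1(X)\le56/m$. □
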